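\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{\textbf{Newton-Step-Based Pursuit under the Null Space Property: A Fourth-Root Law for Very Wide Matrices with Column Access}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An iteration of Newton-step-based hard thresholding pursuit consists of a correlation step, that is, a product with the transpose of the whole $m\times n$ measurement matrix, and a least-squares problem on a few columns. We study how many correlation steps are needed when the restricted isometry property is replaced by the null space property of order $k$ with a fixed constant $\rho<1$. For every such matrix of full row rank, a randomized Newton-step-based algorithm recovers a $k$-sparse signal to relative accuracy $\eta$ with $m^{1/4}\operatorname{polylog}(n/\eta)$ correlation steps, while reading $m^2\operatorname{polylog}(n/\eta)$ individual columns. The closest known bounds, which do not use column reads, have exponent $1/3$. We prove that the exponent $1/4$ is optimal among all randomized algorithms reading at most $m^3$ columns, even for tight frames, when $n$ is a sufficiently large fixed power of $m$ and $\sqrt m\le k\le cm/\ln n$. At the upper end of this range, we also determine the tradeoff between the number $R$ of adaptive rounds and the number $T$ of correlation steps: up to logarithmic factors, $R^3T$ must be of order $m$, and this is attained.
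\end{abstract}

\section{Introduction}

Compressed sensing \cite{CRT,Donoho} seeks a $k$-sparse signal $x\in\R^n$ from measurements $y=Ax$, where $A\in\R^{m\times n}$ and $m\ll n$. Two standard models for this task are
\begin{equation}\label{models}
\min_z\{\|y-Az\|_2^2:\ \|z\|_0\le k\}\qquad\text{and}\qquad \min_z\{\|z\|_1:\ Az=y\}.
\end{equation}
The second model recovers all $k$-sparse signals exactly when $A$ has the null space property (NSP) \cite{FR}. The first is usually attacked by iterative hard thresholding \cite{BD} or hard thresholding pursuit \cite{Foucart}. These methods reach a given accuracy in logarithmically many iterations under the stronger restricted isometry property (RIP).

Meng and Zhao \cite{MZ} replaced the gradient in these methods by the Newton-like direction
\begin{equation}\label{newton}
(A^TA+\epsilon I)^{-1}A^T(y-Az)=A^T(AA^T+\epsilon I)^{-1}(y-Az),
\end{equation}
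with the aim of accelerating them. They proved that the resulting algorithms, NSIHT and NSHTP, converge under the RIP when $\epsilon$ is large and the stepsize is suitably chosen. The limit $\epsilon\to0$ appears in \cite{QD,HLN}. In this limit the direction, like the NSP, is unchanged by invertible row operations.

An iteration of NSHTP has two parts of very different size. One is a product $A^T\nu$, which involves all $n$ columns. We call it a \emph{correlation step}. The other is the pursuit step, which involves only a few columns. This suggests the question studied here. \emph{If only the NSP is assumed, how many correlation steps does the best method of this kind need?}

The closest earlier results are the following. Iteratively reweighted least squares converges under the NSP \cite{DDFG}. A global linear rate was proved in \cite{KMS}, with an iteration bound that grows with $n$. Reweighting schemes in the spirit of \cite{CKMST} approximate the $\ell_1$ problem with about $n^{1/3}$ weighted Newton systems \cite{EV}. Jambulapati, Liu and Sidford \cite{JLS} reduced this to about $m^{1/3}$ for its dual, $\ell_\infty$ regression. For $\ell_1$--$\ell_2$ matrix games with accuracy $\mu$, about $\mu^{-2/3}$ products with $A$ and $A^T$ suffice \cite{KOS}, and deterministic methods need that many \cite{KS}. Recovery calls for $\mu\approx m^{-1/2}$, so the cube root appears again.

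We show that a different exponent governs the problem once a small set of columns can be inspected, as in a pursuit step. The paper has two main results.

(a) For every matrix of full row rank with the NSP of order $k$ and a fixed constant $\rho<1$, a randomized Newton-step-based algorithm achieves stable recovery with $\tO(m^{1/4})$ correlation steps and $\tO(m^2)$ column reads (Theorem \ref{thm:newton}). More generally, for $m^{1/4}\le t\le m$, it can use $\tO(t)$ correlation steps arranged in $\tO((m/t)^{1/3})$ adaptive rounds.

(b) Let $n$ be a sufficiently large fixed power of $m$, and let $\sqrt m\le k\le cm/\ln n$. Then every randomized algorithm needs $\Omega((m/\ln n)^{1/4})$ correlation steps. This holds even if $AA^T$ is a known multiple of the identity and $m^3$ arbitrary products $Av$ are free. For $k=\lfloor cm/\ln n\rfloor$, the whole tradeoff in (a) is optimal up to logarithmic factors (Theorem \ref{thm:lower} and Corollary \ref{cor:law}).

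Several ingredients come from earlier work. Sampled multiplicative weights are used in \cite{CHW}. Sampling from a softmax distribution by a sketch followed by rejection is due to Carmon, Jambulapati, Jin and Sidford \cite{CJJS24}, building on \cite{CJJS21}. They combine it with ball acceleration and optimize running time. Their framework is the closest precedent for (a) and suggests another route to its exponent. We use no acceleration, and show instead that gradient descent on any smooth convex function stays near a subspace of small dimension (Lemma \ref{lem:width}). Restarts under the NSP appear in \cite{RBA}. The preconditioner is a John ellipsoid \cite{CCLY}, found by sampling in the manner of \cite{Clarkson}. The lower bound hides a chain of the type used in \cite{Nesterov} on random supports of a Gaussian matrix, and relies on Gaussian conditioning as in \cite{BM,BHSW}.

The results count accesses to $A$. They do not improve the bounds of \cite{JLS,KOS} in the models of those papers, where column reads are not free. Nor do they improve the best running time for an explicitly stored dense matrix \cite{BLSS}.

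Section II describes the access model and the algorithms. Section III analyzes them for matrices with normalized columns. Section IV uses the Newton step to treat arbitrary NSP matrices, and Section V proves the lower bound.

\section{Newton-Step-Based Sampled Pursuit Algorithms}

The columns of $A$ are $a_1,\dots,a_n$, and $\mathbf e_1,\dots,\mathbf e_n$ are the coordinate vectors. For $S\subseteq[n]=\{1,\dots,n\}$, we write $\overline S$ for its complement and $v_S$ for the restriction of $v$ to $S$. An unmarked norm is the Euclidean or the spectral norm. The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude, and $\sigma_k(x)=\|x-\mathcal H_k(x)\|_1$. We assume $n\ge2$ and put $L=\ln(2n)$. The letter $C$ denotes absolute constants, which may change from line to line. The notation $\tO$ hides factors depending only on $\rho$ and powers of $\ln(n\tau/\eta)$, where $\eta$ is the target accuracy and $\tau$ is defined next.

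\begin{Def}\cite{FR}
The matrix $A$ has the NSP of order $k$ with constant $\rho\in(0,1)$ if $\|v_S\|_1\le\rho\|v_{\overline S}\|_1$ whenever $Av=0$ and $|S|\le k$. It has the robust NSP of order $k$ with constants $(\rho,\tau)$ if
\[
\|v_S\|_1\le\rho\|v_{\overline S}\|_1+\tau\|Av\|\qquad\text{for all }v\in\R^n\text{ and }|S|\le k .
\]
\end{Def}

By \cite[Theorem 4.20]{FR}, the robust NSP implies that, for all $x,z\in\R^n$,
\begin{equation}\label{errorbound}
\|z-x\|_1\le\frac{1+\rho}{1-\rho}\big(\|z\|_1-\|x\|_1+2\sigma_k(x)\big)+\frac{2\tau}{1-\rho}\|A(z-x)\| .
\end{equation}

\emph{The access model.} An algorithm knows $y$, the dimensions and the NSP parameters. It works in exact real arithmetic and may store everything it has seen. A \emph{correlation step} returns $A^T\nu$ for a chosen $\nu\in\R^m$. A \emph{round} is a batch of correlation steps whose vectors are submitted together. A \emph{column read} returns a chosen column $a_i$. Column reads may be made adaptively at any time and do not count as rounds. In the lower bound we allow, more generally, \emph{forward products} $Av$ with arbitrary $v\in\R^n$.

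We first state the method for a matrix with $\|a_i\|\le1$ for all $i$ and with the robust NSP. Taking $v=\mathbf e_1$ in the definition shows that $\tau\ge1$. Given $1\le t\le\tau^2$ and $0<\eta<1/2$, set
\[
\gamma=\Big\lceil\frac{106}{1-\rho}\Big\rceil^{-1},\quad \mu=\frac\gamma\tau,\quad P=\Big\lceil\frac L{\mu^2}\Big\rceil,\quad J=\Big\lceil\log_2\frac{2\tau}\eta\Big\rceil,\quad B=100JP,\quad r=8\sqrt t,
\]
\[
d_{\max}=C\ln(2P)\Big(\ln(2P)+(\mu P/r)^{2/3}\Big),\qquad t'=\big\lceil Cr^2\ln(nJP/\gamma)\big\rceil ,
\]
with sufficiently large constants $C$. The following procedure takes the place of the pursuit step. It is called with $0\le\alpha\le\Delta$.

\begin{algorithm}[H]
\caption{[Sampled Pursuit $\mathrm{SP}(\bar x,\Delta,\alpha,\beta)$]}
\begin{itemize}
\item Initialization: let $Z=\{z:\ \supp z\subseteq\supp\bar x,\ \|z-\bar x\|_1\le\Delta,\ \|z\|_1\le\beta\}$, and abort if $Z$ is empty. Put $\theta_0=0\in\R^m$ and $\mathcal V=\{0\}$.
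\item Iteration: for $p=0,\dots,P-1$,
\begin{enumerate}
\item If $\operatorname{dist}(\theta_p,\mathcal V)>r$, replace $\mathcal V$ by $\operatorname{span}(\mathcal V,\theta_p)$ and compute $A^T\theta_p$. Abort if $\dim\mathcal V>d_{\max}$.
\item Draw $B$ independent samples $h$ from the $2n$ vectors $\pm\alpha\mathbf e_i$, with probabilities proportional to $\exp(\langle Ah,\theta_p\rangle/\Delta)$. Let $h_p$ be their mean.
\item Choose $z_p\in\arg\min_{z\in Z}\|y-Az+\Delta\theta_p\|$.
\item Put $\theta_{p+1}=\theta_p+\big(y-A(z_p+h_p)\big)/(2\Delta)$.
\end{enumerate}
\item Output: $P^{-1}\sum_{p<P}(z_p+h_p)$.
\end{itemize}
\end{algorithm}

\begin{algorithm}[H]
\caption{[Hard Thresholding with Sampled Pursuit (HTSP)]}
\begin{itemize}
\item Initialization: if $y=0$, return $0$. Otherwise put $x^0=0$ and $\Delta_s=2^{1-s}\tau\|y\|$. Draw $\Psi\in\R^{t'\times m}$ with independent $N(0,1/t')$ entries, and compute $\Psi A$ in one round.
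\item Iteration: for $s=0,\dots,J-1$, run $\mathrm{SP}(x^s,\Delta_s,\alpha,\beta)$ for all
\[
\alpha=i\gamma\Delta_s,\qquad \beta=\|x^s\|_1+j\gamma\Delta_s,\qquad i,j\in\mathbb Z,\quad 0\le i\le 1/\gamma,\quad |j|\le1/\gamma .
\]
Among the outputs $z$ with $\|y-Az\|\le8\mu\Delta_s$, take one of least $\ell_1$-norm and put $x^{s+1}=\mathcal H_k(z)$. If there is none, put $x^{s+1}=x^s$.
\item Output: the $k$-sparse vector $\hat x=x^J$.
\end{itemize}
\end{algorithm}

Step 2 of SP is carried out without a correlation step. Write $\theta_p=\theta^\parallel+\theta^\perp$, with $\theta^\parallel\in\mathcal V$ and $\theta^\perp\perp\mathcal V$. The stored products determine, for every $h=\pm\alpha\mathbf e_i$, the estimate
\[
\hat\varphi(h)=\big(\langle Ah,\theta^\parallel\rangle+\langle\Psi Ah,\Psi\theta^\perp\rangle\big)/\Delta
\qquad\text{of}\qquad \varphi(h)=\langle Ah,\theta_p\rangle/\Delta .
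\]
We propose $h$ with probability proportional to $e^{\hat\varphi(h)}$, read its column, and accept it with probability $\min\{1,e^{\varphi(h)-\hat\varphi(h)-1}\}$. This is repeated until $B$ samples have been accepted. Steps 3 and 4, and the residual test in HTSP, use only columns that have already been read.

For a general NSP matrix, Section IV constructs a nonnegative diagonal matrix $W$ and puts $H=AWA^T$. The \emph{Newton-step-based sampled pursuit} (NSSP) is HTSP applied to $(H^{-1/2}A,H^{-1/2}y)$. The product in Step 1 is then a multiple of
\[
A^T(AWA^T)^{-1}(y-A\bar z),
\]
where $\bar z$ is the running average of the vectors $z_p+h_p$. This is the direction (\ref{newton}) with $\epsilon=0$ and with $AA^T$ replaced by a weighted Gram matrix.

\section{Guaranteed Success of HTSP for Normalized Matrices}

We need three lemmas. The first is the reason why few correlation steps suffice.

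\begin{Lem}\label{lem:width}
Let $\Phi$ be convex with a $1$-Lipschitz gradient. Let $\theta_{p+1}=\theta_p-\nabla\Phi(\theta_p)$ for $0\le p<P$, and put $\Gamma=\Phi(\theta_0)-\Phi(\theta_P)$. For every $r>0$, all the iterates lie within distance $r$ of a subspace of dimension at most
\[
C\big(\ln(2P)+(P\Gamma/r^2)^{1/3}\big).
\]
\end{Lem}

\emph{Proof.} Put $g_p=\nabla\Phi(\theta_p)$. The standard inequalities for smooth convex functions \cite[Theorem 2.1.5]{Nesterov} give $\langle g_p-g_{p+1},g_p\rangle\ge\|g_p-g_{p+1}\|^2$ and
\begin{equation}\label{descent}
\Phi(\theta_p)-\Phi(\theta_{p+1})\ge\langle g_{p+1},g_p\rangle+\tfrac12\|g_p-g_{p+1}\|^2=\tfrac12\big(\|g_p\|^2+\|g_{p+1}\|^2\big).
\end{equation}
The first inequality says that $\|g_{p+1}\|^2\le\langle g_p,g_{p+1}\rangle$, so $\|g_p\|$ is nonincreasing. For $a<b$, convexity and (\ref{descent}) therefore give
\[
\langle g_a,\theta_a-\theta_b\rangle\ge\Phi(\theta_a)-\Phi(\theta_b)\ge(b-a)\|g_b\|^2 .
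\]
In particular, $\|g_b\|^2\le\Gamma/b$. Since $\|\theta_a-\theta_b\|\le(b-a)\|g_a\|$, expanding the square yields
\begin{equation}\label{tangent}
\|\theta_b-\theta_a+(b-a)g_a\|^2\le2(b-a)^2\big(\|g_a\|^2-\|g_b\|^2\big).
\end{equation}

Put $p_0=0$. Given $a=p_i$, let $p_{i+1}$ be the first $b\le P$, if there is one, for which the left side of (\ref{tangent}) exceeds $r^2$. Every iterate is within $r$ of the span of the vectors $\theta_{p_i}$ and $g_{p_i}$. It remains to count the intervals $[p_i,p_{i+1}]$.

Suppose that $N_j$ of them lie in $[2^j,2^{j+1}]$. Their lengths sum to at most $2^j$, and the decrements of $\|g_p\|^2$ over them sum to at most $\Gamma/2^j$. Taking cube roots in (\ref{tangent}) and applying H\"older's inequality gives
\[
N_jr^{2/3}\le2^{1/3}(2^j)^{2/3}(\Gamma/2^j)^{1/3}=(2^{j+1}\Gamma)^{1/3}.
\]
Summing over $2^j\le P$ gives $\sum_jN_j\le5(2P\Gamma/r^2)^{1/3}$. Every other interval either starts at $0$ or has a power of two in its interior. There are at most $2+\log_2P$ of these. \hfill$\Box$

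The subspace in Lemma \ref{lem:width} is not known to the algorithm. A volume argument, of the kind used for greedy reduced bases \cite{BCD}, shows that the rule in Step 1 does almost as well.

\begin{Lem}\label{lem:volume}
Let $0<r\le4K$. Suppose that $v_1,\dots,v_d$ have norm at most $K$ and lie within $r/4$ of a subspace $\mathcal U$ of dimension $N$. If each $v_i$ is at distance more than $r$ from the span of its predecessors, then $d\le N\log_2(4K/r)$.
\end{Lem}

\emph{Proof.} The vectors span a parallelepiped of volume at least $r^d$. Apply the linear map that multiplies $\mathcal U$ by $r/(4K)$ and fixes $\mathcal U^\perp$. It multiplies $d$-dimensional volumes by at least $(r/(4K))^N$, and the image of each $v_i$ has norm at most $r/2$. Hadamard's inequality gives $(r/(4K))^Nr^d\le(r/2)^d$. \hfill$\Box$

\begin{Lem}\label{lem:SP}
Let $\|a_i\|\le1$ for all $i$. Suppose that there are $z^*\in Z$ and $h^*$ with $\|h^*\|_1\le\alpha$ and $\|y-A(z^*+h^*)\|\le\mu\Delta$. If Step 2 samples exactly from the stated distribution, then with probability at least $1-P/B$ the procedure SP does not abort and its output $z$ satisfies $\|y-Az\|\le8\mu\Delta$.
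\end{Lem}

\emph{Proof.} Let $\mathcal K=\{(y-Az)/\Delta:z\in Z\}$ and
\[
\Phi(\theta)=\frac12\ln\sum_{h=\pm\alpha\mathbf e_i}e^{\langle Ah,\theta\rangle/\Delta}+\frac12\max_{w\in\mathcal K}\Big\{-\langle w,\theta\rangle-\frac{\|w\|^2}2\Big\}.
\]
The maximizer is the projection of $-\theta$ onto $\mathcal K$, which Step 3 computes. Projections are nonexpansive and $\|Ah\|\le\Delta$, so $\Phi$ is convex with a $1$-Lipschitz gradient. Step 4 reads
\[
\theta_{p+1}=\theta_p-\nabla\Phi(\theta_p)+\zeta_p,
\]
where, given the past, $\zeta_p$ has mean zero and $\mathbb E\|\zeta_p\|^2\le1/B$.

Let $\bar\theta_p$ be the exact gradient iterates starting at $0$, and put $D=\mu P\ge1$. We have $2\Phi(0)\le L$. The point $w^*=(y-Az^*)/\Delta$ has norm at most $2$, and $h^*$ is a convex combination of the vectors $\pm\alpha\mathbf e_i$. Hence
\[
2\Phi(\theta)\ge\langle Ah^*/\Delta-w^*,\theta\rangle-2\ge-\mu\|\theta\|-2 .
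\]
By the Cauchy--Schwarz inequality, (\ref{descent}) and $L+2\le3\mu^2P$,
\[
\|\bar\theta_p\|^2\le2P\big(\Phi(0)-\Phi(\bar\theta_p)\big)\le3D^2+D\|\bar\theta_p\| .
\]
It follows that $\|\bar\theta_p\|\le3D$ for all $p\le P$, and that $P(\Phi(0)-\Phi(\bar\theta_P))\le3D^2$.

The map $\theta\mapsto\theta-\nabla\Phi(\theta)$ is nonexpansive. Ignoring the abort rule for the moment, $\|\theta_p-\bar\theta_p\|^2+(P-p)/B$ is therefore a nonnegative supermartingale. By the maximal inequality, $\|\theta_p-\bar\theta_p\|\le1$ for all $p\le P$ with probability at least $1-P/B$. Assume this event, so that $\|\theta_p\|\le4D$.

Apply Lemma \ref{lem:width} to $(\bar\theta_p)$ with radius $r/8\ge1$. Every $\theta_p$ is then within $r/4$ of a subspace of dimension $N\le C(\ln(2P)+(D/r)^{2/3})$. If $r>4D$, Step 1 never enlarges $\mathcal V$. Otherwise Lemma \ref{lem:volume} gives $\dim\mathcal V\le N\log_2(2D)\le d_{\max}$. Thus SP does not abort. Finally, summing Step 4 gives $y-Az=2\Delta\theta_P/P$, whose norm is at most $8\mu\Delta$. \hfill$\Box$

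\begin{Thm}\label{thm:normalized}
Suppose that $\|a_i\|\le1$ for all $i$ and that $A$ has the robust NSP of order $k$ with constants $(\rho,\tau)$. Let $y=Ax+e$, with arbitrary $x$ and $e$. Let $1\le t\le\tau^2$ and $0<\eta<1/2$. With probability at least $0.95$, HTSP returns $\hat x$ with
\[
\|\hat x-x\|_1\le\eta\|x\|_1+\frac{C}{1-\rho}\big(\sigma_k(x)+\tau\|e\|\big),
\]
using $\tO((\tau^2/t)^{1/3})$ rounds, $\tO(t+(\tau^2/t)^{1/3})$ correlation steps and $\tO(\tau^4)$ column reads. In particular, $t=\sqrt\tau$ gives $\tO(\sqrt\tau)$ correlation steps.
\end{Thm}

\emph{Proof.} We first analyze the ideal algorithm, in which Step 2 samples exactly. Put $\mathcal E=\sigma_k(x)+\tau\|e\|$, and suppose that
\begin{equation}\label{invariant}
\|x-x^s\|_1\le\Delta_s\qquad\text{and}\qquad\mathcal E\le\gamma\Delta_s .
\end{equation}
Let $S=\supp x^s$. The grid contains a pair with
\[
0\le\alpha-\|x_{\overline S}\|_1\le\gamma\Delta_s,\qquad 0\le\beta-\|x_S\|_1\le\gamma\Delta_s .
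\]
For this pair, Lemma \ref{lem:SP} applies with $z^*=x_S$ and $h^*=x_{\overline S}$. Except with probability $1/(100J)$, its output passes the residual test, and this output has $\ell_1$-norm at most $\alpha+\beta$. The vector $z$ selected by HTSP then satisfies
\[
\|z\|_1\le\|x\|_1+2\gamma\Delta_s,\qquad\|A(z-x)\|\le9\mu\Delta_s .
\]
By (\ref{errorbound}), $\|z-x\|_1\le26\gamma\Delta_s/(1-\rho)$. Since $\|z-\mathcal H_k(z)\|_1\le\|z-\mathcal H_k(x)\|_1$, we obtain
\[
\|x^{s+1}-x\|_1\le2\|z-x\|_1+\sigma_k(x)\le\frac{53\gamma\Delta_s}{1-\rho}\le\Delta_{s+1}.
\]

The robust NSP gives $\|x\|_1\le2\mathcal E+\Delta_0/2$. Let $s_0$ be the first index with $\mathcal E>\gamma\Delta_{s_0}$, and put $s_0=\infty$ if there is none. If $s_0>0$, then (\ref{invariant}) holds for $s=0$. With probability at least $0.99$, induction then gives $\|x-x^s\|_1\le\Delta_s$ for all $s\le\min\{s_0,J\}$. If $s_0\le J$, including the case $s_0=0$, we have $\|x-x^{s_0}\|_1\le\mathcal E/\gamma$.

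Every output of SP at stage $s$ is within $2\Delta_s$ of $x^s$ in $\ell_1$-norm. Hence $\|x^{s+1}-x^s\|_1\le4\Delta_s$ always holds, and the total movement after stage $s_0$ is at most $8\Delta_{s_0}\le8\mathcal E/\gamma$. In all cases,
\[
\|x^J-x\|_1\le\Delta_J+9\mathcal E/\gamma,\qquad\Delta_J\le\eta\|y\|\le\eta(\|x\|_1+\|e\|).
\]
This proves the error bound for the ideal algorithm.

The ideal algorithm does not use $\Psi$. Its $O(JP/\gamma^2)$ vectors $\theta^\perp$ are therefore independent of $\Psi$, and they have norm at most $r$. For each of them and each $i$, Bernstein's inequality gives
\[
\Pr\big(|\langle\Psi a_i,\Psi\theta^\perp\rangle-\langle a_i,\theta^\perp\rangle|>1\big)\le2e^{-t'/(Cr^2)} .
\]
By the choice of $t'$, the inequality $|\hat\varphi-\varphi|\le1$ holds throughout the ideal execution with probability at least $0.99$. Whenever it holds, the rejection sampler has exactly the required law and accepts each proposal with probability at least $e^{-2}$. For each $\Psi$, we can thus couple the actual and ideal executions so that they agree until this inequality first fails. The error bound carries over to the actual algorithm.

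By Markov's inequality, the number of column reads is $O(JPB/\gamma^2)=\tO(\tau^4)$, except with a further probability of $0.01$. After the first round of $t'$ correlation steps, there are $O(Jd_{\max}/\gamma^2)$ more, each forming its own round. Since $\mu P\le2L\tau/\gamma$, the stated counts follow. \hfill$\Box$

\section{Analysis of NSSP under the Null Space Property}

The NSP places no restriction on the column norms or the singular values of $A$. The next lemma shows that a suitable Newton matrix supplies the missing normalization, and that it can be found cheaply.

\begin{Lem}\label{lem:john}
Let $A$ have full row rank. With probability at least $0.99$, using $O(L)$ rounds, $O(L^2)$ correlation steps and $O((m^2+L)L)$ column reads, one can find $w\ge0$, supported on columns that have been read, such that $H=\sum_iw_ia_ia_i^T$ satisfies
\[
\|w\|_1\le12mL,\qquad a_ia_i^T\preceq H\quad\text{for all }i\in[n].
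\]
\end{Lem}

\emph{Proof.} We use two known facts. First, for finitely many vectors $b_j\in\R^m$, one can compute weights $w'_j\ge0$ of sum at most $2m$ such that $b_ib_i^T\preceq\sum_jw'_jb_jb_j^T$ for all $i$. This is an approximate John ellipsoid \cite{CCLY}. Second, for a family of sets of VC dimension $d$, a sample of $C(d+\ln(1/\delta))$ independent points meets every member of probability at least $1/2$, except with probability $\delta$ \cite{HW}.

Start with $F=[n]$. Read $C(m^2+L)$ columns drawn uniformly from $F$, and compute their weights $w'$ and the matrix $H'=\sum_jw'_ja_ja_j^T$. Let $\Pi$ be the projector onto $\ker H'$. The set
\[
\{a:aa^T\preceq H'\}=\{a:\ a^T(H')^\dagger a\le1,\ a^T\Pi a\le0\}
\]
is an intersection of two half-spaces in the variable $aa^T$. Such sets, and their complements, have VC dimension $O(m^2)$. This set contains the sample, so it contains at least half of the columns indexed by $F$, except with probability $n^{-2}/200$.

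Next, use one round with $O(L)$ vectors $((H')^\dagger)^{1/2}g$ and one vector $\Pi g$, where the $g$ are independent standard Gaussian vectors. Except with probability $n^{-2}/200$, the answers estimate every $a_i^T(H')^\dagger a_i$ within a factor of $2$ and determine whether $\Pi a_i=0$. Delete from $F$ every $i$ with $\Pi a_i=0$ whose estimate is at most $2$. At least half of $F$ is deleted, and every deleted column satisfies $a_ia_i^T\preceq4H'$.

After at most $\log_2(2n)$ repetitions, $F$ is empty. Let $w$ be four times the sum of all the vectors $w'$. Then $\|w\|_1\le8m\log_2(2n)\le12mL$. \hfill$\Box$

\begin{Thm}\label{thm:newton}
Let $A\in\R^{m\times n}$ have full row rank and the NSP of order $k$ with constant $\rho<1$. Let $y=Ax$, $1\le t\le m$ and $0<\eta<1/2$. With probability at least $0.9$, NSSP returns a $k$-sparse vector $\hat x$ with
\[
\|\hat x-x\|_1\le\eta\|x\|_1+\frac C{1-\rho}\,\sigma_k(x),
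\]
using $\tO((m/t)^{1/3})$ rounds, $\tO(t+(m/t)^{1/3})$ correlation steps and $\tO(m^2)$ column reads. In particular, $t=m^{1/4}$ gives $\tO(m^{1/4})$ correlation steps. Here $\tO$ hides only factors depending on $\rho$ and powers of $\ln(n/\eta)$.
\end{Thm}

\emph{Proof.} Take $w$ and $H$ from Lemma \ref{lem:john}, and put $W=\operatorname{diag}(w)$. The matrix $H$ is invertible, and the columns of $H^{-1/2}A$ have norm at most $1$. For $v\in\R^n$, let $z=WA^TH^{-1}Av$. Then $Az=Av$, and the Cauchy--Schwarz inequality gives
\[
\|z\|_1^2\le\|w\|_1\sum_iw_i\langle a_i,H^{-1}Av\rangle^2=\|w\|_1\|H^{-1/2}Av\|^2 .
\]
Applying the NSP to $v-z$ yields $\|v_S\|_1\le\rho\|v_{\overline S}\|_1+\|z\|_1$ for $|S|\le k$. Thus $H^{-1/2}A$ has the robust NSP with constants $\rho$ and $\tau=\sqrt{12mL}$. Since $H$ is known, each access to $H^{-1/2}A$ costs one access of the same kind to $A$. Theorem \ref{thm:normalized} completes the proof. \hfill$\Box$

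If $x$ is $k$-sparse and $\eta\|x\|_1$ is below its smallest nonzero magnitude, then $\supp\hat x\supseteq\supp x$. One ordinary pursuit step then returns $x$ exactly. We also note that NSSP makes $\tO(m)$ inner iterations. If it uses $T$ correlation steps, forming all the proposal distributions takes $\tO(mnT)$ operations. Up to logarithmic factors, this is the cost of $T$ dense products.

\section{A Matching Lower Bound}

Consider algorithms with at most $R$ rounds, $T$ correlation steps and $q$ forward products. Put $Q=m+q$. The lemmas and the theorem of this section assume that
\begin{equation}\label{regime}
T\ge\ln m,\qquad RT\le ck,\qquad\max\{k,R^3T\}\le\frac{cm}{\ln n},\qquad n\ge Q^{20},
\end{equation}
where $c=c(\rho)>0$ is sufficiently small. In particular, $m$ and $m/\ln n$ are large. Let
\[
f=C_1T,\qquad\ell=4R,\qquad n_0=Q^{16},\qquad n_1=n-n_0\ge Q^{19},
\]
where $C_1$ is a large absolute integer, fixed before $c$. Then $f\ell\le k\le m$. We use standard tail bounds for Gaussian vectors, Gaussian matrices and the sphere \cite{Vershynin} without further comment.

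Partition $[n_0]$ into blocks $I_1,\dots,I_\ell$, each of size at least $Q^{15}$. Independently for each $j$, choose a uniform $f$-subset $S_j\subset I_j$ and a uniform unit vector $u_j$ supported on $S_j$. Define the linear map $M$ by
\[
Mu_j=\frac{u_j-u_{j+1}}{\sqrt2}\quad(j<\ell),\qquad Mu_\ell=u_\ell,\qquad Mv=v\quad(v\perp u_1,\dots,u_\ell).
\]
Let $G\in\R^{m\times n_0}$ and $G'\in\R^{m\times n_1}$ be independent standard Gaussian matrices. The instance is
\[
A_0=GM,\qquad A_1=(n_1I-A_0A_0^T)^{1/2}(G'G'^T)^{-1/2}G',\qquad A=\frac{[A_0\ \ A_1]}{3\sqrt m},
\]
\[
x=\sqrt2\,(u_1+\dots+u_{\ell-1})+u_\ell ,
\]
with $x$ extended by zeros to $\R^n$. One checks that $\|M\|\le2$, $\|M^{-1}\|\le\sqrt2\,\ell$ and $Mx=u_1$. The event $\|A_0\|^2>36n_0$ has exponentially small probability, and on it we put $A_1=0$.

The block $A_1$ makes $A$ a tight frame. The idea of the construction is that a round can uncover only the next support in the chain $S_1,S_2,\dots$. The later supports stay hidden because each carries $f\gg T$ unknown coefficients.

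\begin{Lem}\label{lem:valid}
With probability at least $0.99$, $AA^T=\frac{n_1}{9m}I$, all columns of $A$ have norm at most $1$, and $A$ has the robust NSP of order $k$ with constants $\rho$ and $\tau=C\sqrt{k+R^3T}$.
\end{Lem}

\emph{Proof.} The first claim holds by construction. Let $s=\lfloor m/(C\ln n)\rfloor$. With high probability, $[G\ \ G']/\sqrt m$ has restricted isometry constant $\delta_{2s}\le1/10$ \cite[Theorem 9.2]{FR}, and the matrix multiplying $G'$ in the definition of $A_1$ is within $0.01$ of $I$. Then $F=[G\ \ A_1]/\sqrt m$ has $\delta_{2s}\le1/3$. By \cite[Theorem 6.13]{FR}, this implies
\[
\|w_K\|\le s^{-1/2}\|w_{\overline K}\|_1+C\|Fw\|\qquad\text{for all }w\in\R^n\text{ and }|K|\le s .
\]
Extend $M$ by the identity, so that $A=FM/3$. Let $S=\bigcup_jS_j$. The map $M$ preserves $\R^S$ and fixes all other coordinates. Each $M\mathbf e_i$ is thus $k$-sparse with norm at most $2$, which gives $\|a_i\|\le1$. For $|K|\le k$ we have $|K\cup S|\le2k\le s$, and so
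\[
\|v_K\|_1\le\big(\sqrt k+\sqrt{2f\ell^3}\big)\|(Mv)_{K\cup S}\|\le\big(\sqrt k+\sqrt{2f\ell^3}\big)\big(s^{-1/2}\|v_{\overline K}\|_1+C\|Av\|\big).
\]
By (\ref{regime}), the coefficient of $\|v_{\overline K}\|_1$ is at most $\rho$. \hfill$\Box$

From now on we drop the known factor $3\sqrt m$. We also orthonormalize the correlation vectors in the order of submission, which does not change the information obtained. They form the columns of a matrix $N$, and $\Pi=I-NN^T$.

\begin{Lem}\label{lem:frame}
An algorithm with access to $A$ can be simulated, up to total variation distance $0.01$, by one with access only to $A_0$ and $y$. The simulation uses the same numbers of rounds and correlation steps, and at most $q+T$ forward products.
\end{Lem}

\emph{Proof.} Condition on $A_0$ and $x$, with $\|A_0\|^2\le36n_0$. Let $\mathcal L\subset\R^{n_1}$ be the span of the earlier forward queries to $A_1$ and the earlier answers $A_1^T\nu$. Then $\dim\mathcal L\le Q$. The simulator maintains $A_1\Pi_{\mathcal L}$, where $\Pi_{\mathcal L}$ is the projector onto $\mathcal L$. Given this information, the law of $A_1\Pi_{\mathcal L^\perp}$ is invariant under rotations of $\mathcal L^\perp$, and its Gram matrix is
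\[
K=n_1I-A_0A_0^T-A_1\Pi_{\mathcal L}A_1^T .
\]

For a new correlation vector $\nu$, the simulator obtains $K\nu$ from $A_0^T\nu$ and one forward product. The vector $\zeta=\Pi_{\mathcal L^\perp}A_1^T\nu$ has a uniform direction in $\mathcal L^\perp$ and squared norm $\nu^TK\nu$, and $A_1\zeta=K\nu$. Correlation steps are therefore simulated exactly.

For a forward query, it suffices to treat a unit vector $v\perp\mathcal L$. The answer $A_1v$ has the law of $K^{1/2}\omega$, where $\omega$ consists of $m$ coordinates of a uniform unit vector in dimension $n_1-\dim\mathcal L$. The simulator returns an $N(0,\Pi)$ vector instead.

To bound the error, note that $KN=0$ and write $K=n_1\Pi-E$. Initially $\|E\|\le36n_0$. A forward query increases $\|E\|$ by at most $\|A_1v\|^2$, which is at most $4m$ except with probability $e^{-m/C}$. A correlation step replaces $K$ by $K-K\nu\nu^TK/(\nu^TK\nu)$, and so increases $\|E\|$ by at most $\|E\|^2/(n_1-\|E\|)$. By induction, $\|E\|\le40n_0$ throughout. The rescaled vector $\omega$ is within total variation distance $Cm/n_1$ of a standard Gaussian vector \cite{DF}. Each replacement thus costs at most $C\sqrt m\,n_0/n_1\le CQ^{-5/2}$ in total variation, and there are at most $Q$ of them. \hfill$\Box$

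\begin{Lem}\label{lem:hidden}
Let an algorithm receive $y=A_0x$ and access $A_0$ through at most $R$ rounds, $T$ correlation steps and $Q-1$ forward products. With probability at least $0.95$, its output satisfies $\|\hat x-x\|_1\ge\|x\|_1/3$.
\end{Lem}

\emph{Proof.} By fixing its random choices, we may assume that the algorithm is deterministic.

\emph{Step 1: the history.} Treat $\hat x$ as one last forward query. Split every forward query into its $\ell$ blocks, answer these separately, and orthonormalize the queries within each block. The queries made so far to block $j$ form a matrix $V_j$ with at most $Q$ orthonormal columns.

Put $g_j=Gu_j$, so that $y=g_1$. Given $U=(u_1,\dots,u_\ell)$, the rows of $[A_0\ g_1\ \cdots\ g_\ell]$ are independent copies of a Gaussian vector $(a,\chi)$ of the following form:
\begin{equation}\label{row}
a_{I_j}=\phi_j+\lambda_ju_j,\qquad\lambda_j=\frac{\chi_j-\chi_{j+1}}{\sqrt2}\quad(j<\ell),\qquad\lambda_\ell=\chi_\ell .
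\end{equation}
Here $\chi_j\sim N(0,1)$, $\phi_j$ is standard Gaussian on $\R^{I_j}\cap u_j^\perp$, and all $\chi_j$ and $\phi_j$ are independent. In particular, each $a_{I_j}$ is standard Gaussian, whatever $U$ is.

When $p-1$ rounds have been completed, we call the blocks $j\ge p$ \emph{hidden}. The \emph{history} then consists of all answers, the projections $N^Tg_j$ for all $j$, and the vectors $g_1,\dots,g_p$. Each query is a function of the earlier history. As usual \cite{BM,BHSW}, the queries can therefore be treated as fixed when we condition on the history.

An index $i$ is \emph{heavy} for a column $v$ of $V_j$ if $|v_i|>Q^{-5}$. Each column has at most $Q^{10}$ heavy indices. A \emph{hit} occurs when a query to a hidden block $j$ has a heavy index in $S_j$. Before the first hit, every hidden block satisfies
\begin{equation}\label{light}
\|V_j^Tu_j\|\le\|(V_j)_{S_j}\|_F\le\sqrt{fQ}\,Q^{-5}\le Q^{-4},
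\end{equation}
where $(V_j)_{S_j}$ consists of the rows indexed by $S_j$. We show that a hit is unlikely.

\emph{Step 2: the answers before a hit.} Given $U$ and the history, the rows in directions orthogonal to $N$ are independent. Each has the law (\ref{row}), conditioned on the values of $\chi_1,\dots,\chi_p$ and of all $V_j^Ta_{I_j}$. Given $\chi_p$, the hidden blocks are independent of the other blocks and of $\chi_1,\dots,\chi_{p-1}$. Thus only
\[
\omega=\big(\chi_p,\ (V_j^Ta_{I_j})_{j\ge p}\big)
\]
matters for them. The observed values of $\omega$ form the matrix $\Omega=\Pi\,[\,g_p\ \ (A_0V_j)_{j\ge p}]$, which has at most $Q^2$ columns. The covariance of $\omega$ is block tridiagonal, with identity blocks on the diagonal. By (\ref{light}),
\begin{equation}\label{cov}
\|\operatorname{Cov}(\omega)-I\|\le2Q^{-4}.
\end{equation}

Stop the experiment at the first hit, or when a column of $\Omega$ has norm above $3\sqrt m$. Before stopping, $\|\Omega\|_F^2\le9Q^3$. We record two consequences of the formula for Gaussian conditional laws.

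First, consider a forward query $v$ to a hidden block $j$ that is not a hit. The covariance of $v^Ta_{I_j}$ with $\omega$ has norm at most $2Q^{-4}$. The new column of $\Omega$ therefore has conditional mean of norm at most $CQ^{-5/2}$ and covariance at most $I$. Its norm exceeds $3\sqrt m$ with probability at most $e^{-m/C}$, and the same holds for each $g_j$. Correlation steps only shorten the columns of $\Omega$. Hence the experiment is stopped by a long column with probability at most $0.01$.

Second, consider a correlation vector in round $p$ and a block $j>p$. The vector $a_{S_j}$ is independent of $\chi_p$, so its covariance with $\omega$ has norm at most $3Q^{-4}$. The answer restricted to $S_j$ therefore has a conditional law within total variation distance $CQ^{-5/2}$ of $N(0,I_f)$. As long as block $j$ remains hidden, we can thus couple its answers on $S_j$ with the rows of a standard Gaussian matrix independent of $U$. Since $T\ell\le Q$, the failure probabilities of these couplings sum to at most $CQ^{-3/2}$.

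\emph{Step 3: regular supports.} Consider a hidden block $j$ at a time between rounds, when $d\le T$ correlation steps have been answered. Let $X$ be the $d\times|I_j|$ matrix of these answers on $I_j$, with columns $\xi_i$. The vector $b=Xu_j$ is determined by the history, since it is a fixed combination of the vectors $N^Tg_i$. For $S\subset I_j$, put
\[
\Sigma_S=\sum_{i\in S}\xi_i\xi_i^T,\qquad h(S)=b^T\Sigma_S^{-1}b .
\]
Call an $f$-subset $S$ \emph{regular} if, for every $i\in S$,
\begin{equation}\label{regular}
\Sigma_{S\setminus i}\succeq\frac f4I,\qquad h(S\setminus i)\le\frac12,\qquad h(S\setminus i)-h(S)\le\frac{\ln m}f .
\end{equation}
For $d=0$ every set is regular.

Suppose that $X_{S_j}$ is standard Gaussian and independent of $u_j$. Recall that $f=C_1T$ and $T\ge\ln m$. For each $i\in S_j$, except with probability $O(m^{-5})$, the first condition in (\ref{regular}) holds and $\|\xi_i\|^2,\|b\|^2\le CT$. Let $Y$ be the projector onto the row space of $X_{S_j}$. Then $Y_{ii}$ and $h(S_j)$ are at most $C/C_1$, and the Sherman--Morrison formula gives
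\[
h(S_j\setminus i)-h(S_j)=\frac{\langle Y\mathbf e_i,u_j\rangle^2}{1-Y_{ii}} .
\]
Since $\|Y\mathbf e_i\|^2=Y_{ii}$ and $u_j$ is uniform on the sphere, the numerator is at most $CY_{ii}(\ln m)/f$, except with probability $m^{-5}$. For large $C_1$, this gives (\ref{regular}).

Now take a union bound over the at most $m^2$ triples $(i,j,d)$ and use the couplings of Step 2. With probability at least $0.99$, the supports of all hidden blocks are regular whenever a forward query is submitted before stopping. Each block of $A_0$ is marginally standard Gaussian, so with probability at least $0.99$ block $j$ has spectral norm at most $3\sqrt{|I_j|}$ for every $j$. In that case
\begin{equation}\label{frob}
\|X\|_F^2\le9T|I_j| .
\end{equation}

\emph{Step 4: the posterior law of a hidden support.} Suppose that a forward query to the hidden block $j$ is about to be submitted. Condition on the history and on all $u_i$ with $i\ne j$. Assume that no other block has been hit, that no long column has occurred, and that (\ref{frob}) holds. These events are determined by the conditioning. Call $S\subset I_j$ \emph{admissible} if it avoids the heavy indices of all earlier queries to block $j$.

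Given $U$, the history splits into two independent parts. The first is $N^T[A_0\ g_1\ \cdots\ g_\ell]$. In this part, $X$ is standard Gaussian whatever $u_j$ is. By (\ref{row}), the remaining entries depend on $(X,u_j)$ only through $b=Xu_j$. The likelihood that this part assigns to $S_j=S$ is therefore proportional to the density at $b$ of $X_Su$, where $u$ is uniform on the unit sphere of $\R^S$. For nonsingular $\Sigma_S$, this density is a constant multiple of
\[
\psi(S)=(\det\Sigma_S)^{-1/2}\big(1-h(S)\big)_+^{(f-d-2)/2},
\]
with $\psi=1$ when $d=0$.

The second part consists of the observations in directions orthogonal to $N$. Its likelihood depends on $u_j$ only through the Gaussian density of $\Omega$. If $u_j$ has admissible support, then (\ref{cov}) holds. The logarithm of this density then differs from that of the standard Gaussian density by at most
\[
CQ^{-4}\big(\|\Omega\|_F^2+mQ^2\big)\le C/Q .
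\]
Let $\pi$ be the posterior law of $S_j$. It follows that, for admissible $S,S'$ with nonsingular $\Sigma_S,\Sigma_{S'}$,
\begin{equation}\label{posterior}
\pi(S)\,\psi(S')\le2\,\pi(S')\,\psi(S).
\end{equation}

Fix $i\in I_j$, and let $S\ni i$ be admissible and regular. By (\ref{frob}), at least half of the indices $i'\in I_j$ satisfy $\|\xi_{i'}\|^2\le18T$. At most $Q^{11}+f$ indices have been heavy or lie in $S$, so at least $|I_j|/4$ choices of $i'$ remain. For each of them, $S'=(S\setminus i)\cup\{i'\}$ is admissible, $h(S')\le h(S\setminus i)$, and
\[
\det\Sigma_{S'}\le(1+72T/f)\det\Sigma_{S\setminus i}\le4\det\Sigma_S .
\]
Together with (\ref{regular}), this gives
\[
\frac{\psi(S)}{\psi(S')}\le2\Big(\frac{1-h(S)}{1-h(S\setminus i)}\Big)^{f/2}\le2\Big(1+\frac{2\ln m}f\Big)^{f/2}\le2m .
\]
By (\ref{posterior}), $\pi(S)\le4m\,\pi(S')$. For fixed $i$, each $S'$ arises from at most $f$ pairs $(S,i')$. Summing over these pairs yields
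\[
\pi\{S:\ i\in S,\ S\text{ admissible and regular}\}\le\frac{16mf}{|I_j|}\le16Q^{-13}.
\]
The new query is determined by the history and has at most $Q^{10}$ heavy indices. There are at most $Q^2$ block queries in all. Adding the exceptional events of Steps 2 and 3, a hit occurs with probability at most $0.03+16/Q\le0.04$.

\emph{Step 5: the error.} Suppose that no hit occurs. The $3R$ blocks with $j>R$ are hidden at the end. For each of them, $\hat x_{I_j}$ lies in the range of $V_j$, so (\ref{light}) gives
\[
\|\hat x_{S_j}\|_1\le\sqrt f\,Q^{-4}\|\hat x_{I_j}\|\le\tfrac12\|\hat x_{I_j}\|_1 .
\]
Consequently,
\[
\|(\hat x-x)_{I_j}\|_1\ge\|x_{S_j}\|_1-\|\hat x_{S_j}\|_1+\|\hat x_{I_j\setminus S_j}\|_1\ge\|u_j\|_1 .
\]
With probability at least $0.99$, $\|u_j\|_1\ge\frac34\sqrt f$ for all $j$. Then $\|\hat x-x\|_1\ge\frac9{16}\ell\sqrt f$, whereas $\|x\|_1\le\sqrt2\,\ell\sqrt f$. The lemma follows. \hfill$\Box$

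\begin{Thm}\label{thm:lower}
For every $\rho\in(0,1)$ there is $c>0$ with the following property. Assume (\ref{regime}), and consider any randomized algorithm with at most $R$ rounds, $T$ correlation steps and $q$ forward products. There are a matrix $A\in\R^{m\times n}$ and a $k$-sparse vector $x\neq0$ such that:
\begin{enumerate}
\item $AA^T$ is a multiple of the identity known to the algorithm, all columns have norm at most $1$, and $A$ has the robust NSP of order $k$ with constants $\rho$ and $C\sqrt{k+R^3T}$;
\item on input $y=Ax$, the output satisfies $\|\hat x-x\|_1\ge\|x\|_1/3$ with probability at least $0.9$.
\end{enumerate}
\end{Thm}

\emph{Proof.} We have $q+T\le Q-1$. By Lemmas \ref{lem:valid}--\ref{lem:hidden}, with probability at least $0.93$ the random instance has the first property and the algorithm makes the stated error. Averaging over the instances gives the result. \hfill$\Box$

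For these matrices, the exact Newton direction (\ref{newton}) is a known multiple of $A^T(y-Az)$ for every $\epsilon$. Theorem \ref{thm:lower} therefore covers NSIHT and NSHTP with any parameters, as well as variants with memory, randomization or larger pursuit steps within the budget $q$.

\begin{Cor}\label{cor:law}
Fix $\rho\in(0,1)$ and $\kappa\ge61$. Let $m$ be large, $m^{61}\le n\le m^\kappa$ and $\sqrt m\le k\le cm/\ln n$. Consider randomized algorithms with at most $m^3$ column reads that achieve $\|\hat x-x\|_1\le\|x\|_1/4$ with probability at least $2/3$, for every $k$-sparse $x$ and every $A$ of full row rank with the NSP of order $k$ and constant $\rho$.
\begin{enumerate}
\item The least possible number of correlation steps is $m^{1/4}$, up to powers of $\ln m$ and constants depending on $\rho$ and $\kappa$.
\item If $k=\lfloor cm/\ln n\rfloor$, then $R$ rounds and $T$ correlation steps can suffice only if $R^3\max\{T,\ln m\}\ge c'm/\ln n$, where $c'=c'(\rho)>0$. This tradeoff is attained up to logarithmic factors for all $m^{1/4}\le T\le m$.
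\end{enumerate}
\end{Cor}

\emph{Proof.} The upper bounds follow from Theorem \ref{thm:newton} with $\eta=1/4$, stopping the algorithm if it exceeds its budget. For the lower bounds, take $q=m^3$, so that $n\ge Q^{20}$. The choice $R=T=\lfloor(cm/\ln n)^{1/4}\rfloor$ satisfies (\ref{regime}) for large $m$, which proves the first claim. For the second, replace $T$ by $\max\{T,\lceil\ln m\rceil\}$ and note that $R^3T\le ck$ implies (\ref{regime}). \hfill$\Box$

\section{Conclusions}

A fixed Newton matrix, a sampled pursuit step and hard thresholding recover sparse signals under the null space property with $\tO(m^{1/4})$ correlation steps and $\tO(m^2)$ column reads. For very wide matrices, in the range of Corollary \ref{cor:law}, no randomized algorithm with a comparable column budget has a better exponent. At the top of that range, the logarithmic number of rounds familiar from RIP theory can be reached only with nearly $m$ correlation steps, which is almost enough to read the whole matrix. The constants, the logarithmic factors and the required width have not been optimized, and no claim is made about practical performance. The optimal count for moderately wide matrices, and for $k$ well below $\sqrt m$, is not determined here.

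\end{document}
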